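\documentclass[conference]{IEEEtran}
\usepackage{cite}
\usepackage{amsmath,amssymb,amsfonts,amsthm,mathrsfs,enumerate}

\newtheorem{thm}{Theorem}[section]
\newtheorem{cor}[thm]{Corollary}
\newtheorem{lem}[thm]{Lemma}
\theoremstyle{definition}
\newtheorem{defn}[thm]{Definition}
\newtheorem{example}[thm]{Example}

\newcommand{\s}{\mathbf{s}}
\newcommand{\x}{\mathbf{x}}
\newcommand{\y}{\mathbf{y}}
\newcommand{\z}{\mathbf{z}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\cY}{\mathcal{Y}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\Cg}{\mathscr{C}_{\mathrm{auth},\gamma}}
\newcommand{\Csym}{C_{\mathrm{sym}}}

\begin{document}

\title{Authenticated partial correction over AV-MACs:\\ characterization of nonempty interior and inner bounds}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We determine when $\gamma$ partial correction is possible at positive rates over a $t$-user arbitrarily varying multiple-access channel (AV-MAC) with finite alphabets and unconstrained states, for deterministic codes and average error. The criterion is single-letter and reduces to finitely many linear feasibility problems. It shows that the necessary conditions of Koepke, Schnell, St.Pierre and Beemer suffice for all such channels if and only if $\lceil\gamma t\rceil\geq t-1$. For channels meeting the criterion, we then give a single-letter inner bound on the capacity region. Finally, for the binary adder channel with an adversary who adds at most $\ell$, we prove that the region has nonempty interior exactly when $\lceil\gamma t\rceil\leq t-\ell$. At this threshold we find the largest sum rate with equal user rates up to $o(1)$, for fixed $\ell$ and $t\to\infty$.
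\end{abstract}

\begin{IEEEkeywords}
arbitrarily varying multiple-access channel, authentication, partial correction, symmetrizability, list decoding
\end{IEEEkeywords}

\section{Introduction}

In an arbitrarily varying multiple-access channel (AV-MAC), several senders reach one receiver through a noisy channel whose state is set by an adversary. Jahn \cite{J81}, Gubner \cite{G90}, and Ahlswede and Cai \cite{AC99} showed that two users can both communicate at positive rates precisely when the channel avoids three forms of \textit{symmetrizability}, and they found the capacity region in that case. More users are treated by Sangwan et al.\ within a byzantine model \cite{SBDP22}. If the receiver may reject a transmission that has been attacked, the relevant obstruction is instead \textit{overwritability} \cite{KK18,BGKKY20}.

Between these two tasks lies \textit{$\gamma$ partial correction}, introduced by Beemer et al.\ \cite{BGKKY20}. Under attack, the receiver may erase messages of its choice, but it must deliver at least $u=\lceil\gamma t\rceil$ of the $t$ messages and deliver none incorrectly. Koepke, Schnell, St.Pierre and Beemer \cite{KSSB24}, extending the two-user results of \cite{BGKKY20}, proved that positive rates for all users require a channel that is not overwritable and is not $m$-symmetrizable for any $m>t-u$. They left sufficiency open. Their achievability result assumes a short code with zero error probability, and they gave such codes for an adder channel with two and with three users. They also asked for weaker assumptions on the short code and for other inner bounds. We know of no later progress on these questions.

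Both the obstruction and the codes in this paper come from list decoding, a connection suggested in \cite{KSSB24}. Following the point-to-point results of \cite{BNP95,H97} and the AV-MAC bounds of \cite{N13}, Cai \cite{C16} found the smallest list size for two users by attaching a symmetrizability condition to each bipartite graph; see also \cite{Z20}. We use a $t$-partite version of Cai's idea. For partial correction, the quantity that matters is the number of users on which the members of a list disagree. We write $\sigma(W)$ for the largest such number among the configurations that the adversary can symmetrize.

Our main result is that, for finite alphabets and unconstrained states, the $\gamma$ partially correcting capacity region has nonempty interior if and only if $W$ is not overwritable and $\sigma(W)\leq t-u$. For $u\geq t-1$, which includes every two-user problem, this proves that the conditions of \cite{KSSB24} are sufficient. For every $u\leq t-2$ we show that they are not. We also replace the zero-error assumption by an explicit positive error threshold, give a single-letter inner bound, and decide positivity for all of the adder channels in \cite{KSSB24}. We do not determine the entire capacity region of a general channel.

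Section \ref{sec:prelims} fixes the model. Section \ref{sec:interior} proves the characterization and compares it with the earlier conditions. Section \ref{sec:extension} turns the resulting low-rate codes into an inner bound, Section \ref{sec:case} treats the adder channel, and Section \ref{sec:conclusion} summarizes what remains open.

\section{Preliminaries}
\label{sec:prelims}

We write $[n]=\{1,\ldots,n\}$, use boldface for length-$n$ sequences, and take logarithms to base two. A $t$-user AV-MAC, $t\geq2$, is a conditional distribution $W(y\mid x_1,\ldots,x_t,s)$ on finite alphabets $\cX_1,\ldots,\cX_t,\cS,\cY$, used memorylessly. A distinguished state $s_0$ represents the absence of an adversary, and $\s_0=(s_0,\ldots,s_0)$. The adversary knows the code and may choose any $\s\in\cS^n$. The messages are uniform, independent of one another, and independent of $\s$. The following definitions are those of \cite{BGKKY20,KSSB24}.

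\begin{defn}
An $(M_1,\ldots,M_t,n)$ \textit{code} consists of maps $f_j:[M_j]\to\cX_j^n$ and $\phi:\cY^n\to\prod_j([M_j]\cup\{0\})$, where $0$ denotes an erasure.
\end{defn}

Throughout, $\gamma\in(0,1)$ and $u:=\lceil\gamma t\rceil\in[t]$. For a message tuple $a$, let $\cA_a$ be the set of tuples obtained from $a$ by erasing at most $t-u$ entries. When $a$ is sent, an error occurs if $\s=\s_0$ and $\phi(\y)\neq a$, or if $\s\neq\s_0$ and $\phi(\y)\notin\cA_a$. Note that $\phi(\y)\notin\cA_a$ is an error under every state sequence. Let $e_\gamma(\s)$ be the probability of error, averaged over the messages.

A rate tuple is \textit{achievable} if some sequence of codes has $\frac1n\log M_j\to R_j$ for all $j$ and $\max_\s e_\gamma(\s)\to0$. The closure of the set of achievable tuples is $\Cg$. As in \cite{KSSB24}, \textit{nonempty interior} means that the region contains a tuple with all entries positive.

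\begin{defn}
\label{def:old}
Let $\emptyset\neq J\subseteq[t]$. The channel is \textit{symmetrizable on $J$} if some conditional distribution $P$ satisfies
\begin{multline*}
\sum_sP(s\mid x'_J)W(y\mid x_J,x_{J^c},s)\\
=\sum_sP(s\mid x_J)W(y\mid x'_J,x_{J^c},s)
\end{multline*}
for all $x_J,x'_J,x_{J^c},y$. It is \textit{overwritable on $J$} if some $P$ makes the left side equal to $W(y\mid x'_J,x_{J^c},s_0)$ for all these arguments.
\end{defn}

We call $W$ \textit{$m$-symmetrizable} if it is symmetrizable on some set of size $m$, and \textit{overwritable} if it is overwritable on some nonempty set.

Joint types are denoted by $\tau$, with the sequences as subscripts. We use Pinsker's inequality $\|P-Q\|_1^2\leq 2\ln 2\,D(P\|Q)$ and the following standard estimate \cite[Ch.~2]{CK11}. If $\mathbf{a}$ is fixed and the entries of $\mathbf{b}$ are drawn independently from $Q(\cdot\mid a_i)$, then
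\begin{equation}
\label{eq:types}
\Pr\{D(\tau_{\mathbf{a},\mathbf{b}}\|\tau_{\mathbf{a}}Q)\geq r\}\leq (n+1)^{c}\,2^{-nr},
\end{equation}
where $c$ depends only on the alphabet sizes.

\section{Necessary and sufficient conditions for nonempty interior}
\label{sec:interior}

Definition \ref{def:old} describes an adversary who confuses two message tuples. Three or more tuples, however, may be pairwise close and still have no entry in common. We begin by describing attacks that confuse such a collection.

A \textit{configuration} is a finite nonempty set $L$ of $t$-tuples of positive integers. We identify $a\in L$ with its set of \textit{labels} $\{(j,a_j):j\in[t]\}$, and put
\[
V(L)=\bigcup_{a\in L}a,\quad
\Delta(L)=\{j: a_j\neq b_j\text{ for some }a,b\in L\}.
\]
For a set $F$ of labels, let $\cX_F=\prod_{(j,i)\in F}\cX_j$, and let $\pi_F$ be the uniform distribution on $\cX_F$. An element $x\in\cX_{V(L)}$ assigns an input symbol to every label. For $a\in L$, it splits into a channel input $x_a$ and the remaining symbols $x_{-a}\in\cX_{V(L)\setminus a}$.

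\begin{defn}
\label{def:new}
The channel $W$ is \textit{$L$-symmetrizable} if there are conditional distributions $P_a$, $a\in L$, such that
\begin{equation}
\label{eq:Wa}
W_a(y\mid x):=\sum_sP_a(s\mid x_{-a})W(y\mid x_a,s)
\end{equation}
does not depend on $a\in L$, for every $x\in\cX_{V(L)}$ and $y\in\cY$. We set
\[
\sigma(W):=\max\{|\Delta(L)|: W\text{ is $L$-symmetrizable}\}.
\]
\end{defn}

Every channel is $L$-symmetrizable when $|L|=1$, so $\sigma(W)\in\{0,\ldots,t\}$ is well defined. The next lemma shows that small configurations determine it.

\begin{lem}
\label{lem:config}
Let $L$ be a configuration.
\begin{enumerate}[(1)]
\item If $W$ is $L$-symmetrizable and $\emptyset\neq L'\subseteq L$, then $W$ is $L'$-symmetrizable.
\item If $|\Delta(L)|\geq d\geq1$, then some $L'\subseteq L$ has $|L'|\leq\max\{2,d\}$ and $|\Delta(L')|\geq d$.
\item Let $L=\{a,b\}$ with $a\neq b$. Then $W$ is $L$-symmetrizable if and only if it is symmetrizable on $\Delta(L)$. It is $L$-symmetrizable with $P_b(s_0\mid\cdot)\equiv1$ if and only if it is overwritable on $\Delta(L)$.
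\end{enumerate}
\end{lem}

\begin{proof}
For (1), fix the symbols on $V(L)\setminus V(L')$ arbitrarily in each $P_a$, $a\in L'$.

Part (2) is clear for $d=1$. Let $d\geq2$. We claim that two members of $L$ differ in at least two coordinates. Take distinct $a,b\in L$. If they differ only in coordinate $j$, choose $c\in L$ that differs from both in some other coordinate. Since $c_j$ differs from $a_j$ or from $b_j$, the claim follows. Starting from this pair, add tuples one at a time, each enlarging $\Delta$, until $|\Delta|\geq d$. At most $d-2$ additions are needed.

For (3), put $J=\Delta(L)$. The condition $W_a=W_b$ is the identity of Definition \ref{def:old} with $P_a$ on the left and $P_b$ on the right. This proves the assertion on overwritability and the ``if'' part of the first assertion. For the ``only if'' part, interchange $x_J$ and $x'_J$ to get the same identity with $P_b$ on the left and $P_a$ on the right. Averaging shows that $P=(P_a+P_b)/2$ satisfies Definition \ref{def:old}.
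\end{proof}

Up to renaming labels there are finitely many configurations with at most $t$ tuples, and Definition \ref{def:new} is linear in the $P_a$. Hence $\sigma(W)$ can be found by solving finitely many linear feasibility problems. We can now state the main result.

\begin{thm}
\label{thm:main}
Let $W$ be a $t$-user AV-MAC with finite alphabets, let $\gamma\in(0,1)$, and put $d=t-u+1$. The following are equivalent:
\begin{enumerate}[(1)]
\item $\Cg$ has nonempty interior;
\item $W$ is not overwritable and $\sigma(W)\leq t-u$;
\item there is a code, of any block length, with all $M_j\geq2$ and
\[
\max_\s e_\gamma(\s)<\frac{2^{-d}}{\max\{2,d\}}.
\]
\end{enumerate}
\end{thm}

The implication (1)$\Rightarrow$(2) contains Theorem III.3 of \cite{KSSB24}, which is the case of configurations with two tuples. The implication (3)$\Rightarrow$(1) contains Lemma IV.5 of \cite{KSSB24}, which is the case of zero error. Since (1)$\Rightarrow$(3) follows from the definitions, we need to prove (3)$\Rightarrow$(2) and (2)$\Rightarrow$(1).

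\subsection{Necessity}

\begin{proof}[Proof of (3)$\Rightarrow$(2)]
Fix a code with all $M_j\geq 2$, and put $\epsilon=\max_\s e_\gamma(\s)$. Suppose that $W$ is $L$-symmetrizable. Give each label $(j,i)\in V(L)$ an independent uniform message $\mu_{(j,i)}\in[M_j]$, and encode it with $f_j$. These codewords form a sequence $\x$ over $\cX_{V(L)}$.

For $a\in L$, consider the experiment in which the users send $\mu_a$ and the state sequence is generated letter by letter from $\x_{-a}$ through $P_a$. The tuple $\mu_a$ is uniform and independent of this state sequence, so the error probability is at most $\epsilon$. Given all the messages $\mu$, the output has distribution $W_a^n(\cdot\mid\x)$, which is the same for every $a$. There is thus a single joint distribution of $(\mu,\mathbf{Y})$ under which
\begin{equation}
\label{eq:each}
\Pr\{\phi(\mathbf{Y})\notin\cA_{\mu_a}\}\leq\epsilon\quad\text{for all }a\in L.
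\end{equation}

Suppose $\sigma(W)\geq d$. By Lemma \ref{lem:config} we may take $|L|\leq\max\{2,d\}$ and choose $J\subseteq\Delta(L)$ with $|J|=d$. With probability at least $\prod_{j\in J}(1-1/M_j)\geq2^{-d}$, the tuples $\mu_a$ fail to be unanimous in every coordinate of $J$. In that event a member of $\bigcap_a\cA_{\mu_a}$ would have at least $d>t-u$ erasures, so the intersection is empty. Summing \eqref{eq:each} over $a$ gives $|L|\epsilon\geq2^{-d}$, and the code violates the bound in (3).

Suppose instead that $W$ is overwritable. Take $L=\{a,b\}$ with $P_b(s_0\mid\cdot)\equiv1$. The experiment for $b$ uses $\s_0$, so $\Pr\{\phi(\mathbf{Y})\neq\mu_b\}\leq\epsilon$. If $\mu_a\neq\mu_b$, then $\mu_b\notin\cA_{\mu_a}$. With \eqref{eq:each} this gives $2\epsilon\geq\Pr\{\mu_a\neq\mu_b\}\geq1/2$, and again the bound in (3) is violated.
\end{proof}

\subsection{Sufficiency}

We prove more than (2)$\Rightarrow$(1) requires: each state sequence endangers only a bounded number of codewords. This will be used in Section \ref{sec:extension}.

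\begin{lem}
\label{lem:core}
Suppose $W$ is not overwritable. There are constants $\rho>0$ and $K$ such that, for all large $n$, some code with $M=\lfloor2^{\rho n}\rfloor$ messages per user has the following property. For each $\s$ there is a set $E_\s\subseteq[t]\times[M]$ with $|E_\s|\leq K$ such that, whenever the transmitted tuple has no label in $E_\s$, with probability at least $1-2^{-\rho n}$ the decoder outputs no wrong message, erases at most $\sigma(W)$ messages, and erases none if $\s=\s_0$.
\end{lem}

The decoder below uses a joint-type test of the kind introduced in \cite{CN88} and adapted to lists in \cite{BNP95,H97,C16}. Its analysis rests on the familiar fact that one sequence cannot carry much information about each of many nearly independent sequences.

\begin{proof}
\textit{Constants.} For a configuration $L$ and any choice of the $P_a$ in \eqref{eq:Wa}, call $\|\pi_{V(L)}W_a-\pi_{V(L)}W_b\|_1$ the \textit{discrepancy} of $a$ and $b$. The $P_a$ range over a compact set, and there are finitely many configurations with at most $t$ tuples up to renaming labels. By Lemma \ref{lem:config}(3) and the hypothesis, there is therefore $\delta>0$ such that:
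\begin{enumerate}[(a)]
\item if $|L|\leq t$ and some choice of the $P_a$ makes all discrepancies less than $\delta$, then $W$ is $L$-symmetrizable;
\item if $L=\{a,b\}$ with $a\ne b$ and $P_b(s_0\mid\cdot)\equiv1$, then the discrepancy is at least $\delta$.
\end{enumerate}
Put $N=t^2$ and
\[
\theta=\frac{\delta^2}{8(t+2)},\quad \rho=\frac{\theta}{4N},\quad
B=\Big\lfloor\frac{2\log|\cS|}{\theta}\Big\rfloor+1,
\]
and let $K=NB$.

\textit{Codebooks.} For each label $(j,i)\in[t]\times[M]$, draw a codeword uniformly and independently from $\cX_j^n$. Write $\tau_F$ for the joint type of the codewords with labels in $F$, and define $\tau_{F,\s}$ and $\tau_{F,\s,\y}$ likewise. There are at most $t^k2^{n\rho k}$ sets of $k$ labels. By \eqref{eq:types} and a union bound, for large $n$ we can fix codebooks with
\begin{equation}
\label{eq:book}
D(\tau_F\|\pi_F)\leq2\rho|F|\quad\text{whenever }|F|\leq K.
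\end{equation}

\textit{The exceptional set.} Fix $\s$. Let $S$ and the variables $X_v$, one for each label $v$, be distributed according to the joint type of $\s$ and the codewords. Let $E_\s$ consist of the labels $v$ for which some set $F$ of labels, with $v\notin F$ and $|F|<N$, satisfies
\begin{equation}
\label{eq:bad}
\log|\cX_v|-H(X_v\mid X_F,S)>\theta.
\end{equation}

Suppose $|E_\s|>K$. We can then choose $v_1,\ldots,v_B\in E_\s$ in turn, with corresponding sets $F_1,\ldots,F_B$, so that $v_k\notin\bigcup_{i<k}(F_i\cup\{v_i\})$. The union $G$ of all the $F_k\cup\{v_k\}$ has at most $K$ elements. List it in the order $F_1,v_1,F_2,v_2,\ldots$, skipping repeats, so that each $v_k$ comes after all of $F_k$. The chain rule in this order writes $\log|\cX_G|-H(X_G\mid S)$ as a sum of nonnegative terms, and the term of each $v_k$ exceeds $\theta$ by \eqref{eq:bad}. Using \eqref{eq:book},
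\begin{align*}
B\theta&<\log|\cX_G|-H(X_G\mid S)\\
&=D(\tau_G\|\pi_G)+I(X_G;S)\leq B\theta/2+\log|\cS|.
\end{align*}
This contradicts the choice of $B$. Hence $|E_\s|\leq K$.

\textit{The decoder.} For a message tuple $a$, say that $(a,\s)$ \textit{explains} $\y$ if
\begin{equation}
\label{eq:test}
D(\tau_{a\cup F,\s,\y}\|\pi_a\,\tau_{F,\s}\,W)\leq(t+1)\theta
\end{equation}
for every set $F$ of at most $N-t$ labels disjoint from $a$. The second distribution here is $\pi_a(x_a)\tau_{F,\s}(x_F,s)W(y\mid x_a,s)$. Let $L(\y)$ be the set of tuples $a$ such that $(a,\s)$ explains $\y$ for some $\s$. The decoder erases the coordinates in $\Delta(L(\y))$ and outputs the common value in every other coordinate. If $L(\y)$ is empty, it erases everything.

\textit{The true pair explains the output.} Suppose $a$ is sent under $\s$, with $a\cap E_\s=\emptyset$. The left side of \eqref{eq:test} equals
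\[
\big[\log|\cX_a|-H(X_a\mid X_F,S)\big]+D(\tau_{a\cup F,\s,\y}\|\tau_{a\cup F,\s}W).
\]
The chain rule splits the bracket into $t$ terms of the form in \eqref{eq:bad}, each conditioned on fewer than $N$ other labels. The bracket is therefore at most $t\theta$. There are $O(2^{n\rho N})=O(2^{n\theta/4})$ choices of $F$. By \eqref{eq:types}, for large $n$ the remaining divergence is at most $\theta$ for all of them, except with probability at most $2^{-\rho n}$. Outside this event $(a,\s)$ explains $\y$. Then $a\in L(\y)$, so no wrong message is output.

\textit{Counting erasures.} Let $L\subseteq L(\y)$ with $1\leq|L|\leq t$, and put $V=V(L)$, so that $|V|\leq N$. For each $b\in L$ choose $\s_b$ such that $(b,\s_b)$ explains $\y$. Let $P_b$ be the conditional type of $\s_b$ given the codewords with labels in $V\setminus b$, taken to be the point mass at $s_0$ wherever it is undefined. By \eqref{eq:test} with $F=V\setminus b$, and by \eqref{eq:book},
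\begin{align*}
&D(\tau_{V,\s_b,\y}\|\pi_VP_bW)\\
&\quad=D(\tau_{V,\s_b,\y}\|\pi_b\,\tau_{F,\s_b}W)+D(\tau_F\|\pi_F)\leq(t+2)\theta.
\end{align*}
Marginalizing out the state and applying Pinsker's inequality gives
\[
\|\tau_{V,\y}-\pi_VW_b\|_1\leq\sqrt{2\ln2\,(t+2)\theta}<\delta/2.
\]
Since $\tau_{V,\y}$ does not depend on $b$, all discrepancies in $L$ are less than $\delta$. By (a), $W$ is $L$-symmetrizable, so $|\Delta(L)|\leq\sigma(W)$.

If $|\Delta(L(\y))|$ exceeded $\sigma(W)$, Lemma \ref{lem:config}(2) would give a subset of at most $t$ tuples violating this bound. Thus at most $\sigma(W)$ messages are erased.

Finally, suppose $(a,\s_0)$ explains $\y$ and $L(\y)$ contains some $b\neq a$. Apply the same calculation to $L=\{a,b\}$ with $\s_a=\s_0$. Then $P_a(s_0\mid\cdot)\equiv1$ and the discrepancy is less than $\delta$, contrary to (b). So $L(\y)=\{a\}$ and nothing is erased.
\end{proof}

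\begin{proof}[Proof of (2)$\Rightarrow$(1)]
If $\sigma(W)\leq t-u$, the codes of Lemma \ref{lem:core} satisfy $\max_\s e_\gamma(\s)\leq K/M+2^{-\rho n}$. Hence $(\rho,\ldots,\rho)\in\Cg$. This completes the proof of Theorem \ref{thm:main}.
\end{proof}

\subsection{When the earlier conditions suffice}

\begin{cor}
\label{cor:pairs}
Let $u\geq t-1$. Then $\Cg$ has nonempty interior if and only if $W$ is not overwritable and is not $m$-symmetrizable for any $m>t-u$.
\end{cor}

\begin{proof}
Here $d\leq2$. By Lemma \ref{lem:config}, $\sigma(W)\geq d$ if and only if $W$ is $m$-symmetrizable for some $m\geq d$. Now apply Theorem \ref{thm:main}.
\end{proof}

For each $t\geq3$, one channel shows that the corollary fails for every smaller $u$. Each user has a binary input and two output wires. An active adversary fills the unused wire of every user, and exchanges the two wires of one user.

Formally, let $\cS=\{s_0\}\cup([t]\times\{0,1\}^t)$, and let $\cY$ be the disjoint union of $\{0,1\}^t$ and $(\{0,1\}^2)^t$. Under $s_0$ the output is $(x_1,\ldots,x_t)$. Under the state $(r,z)$ it is
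\[
y_r=(z_r,x_r),\qquad y_j=(x_j,z_j)\quad(j\neq r).
\]
We denote this channel by $W_t^{\times}$.

\begin{thm}
\label{thm:swap}
Let $t\geq3$. The channel $W^\times_t$ is not overwritable and is not $m$-symmetrizable for any $m\geq3$. More generally, if it is $L$-symmetrizable, then $|\Delta(L)|\leq|L|$. Nevertheless $\sigma(W_t^\times)=t$, so $\Cg$ has empty interior for every $\gamma\in(0,1)$.
\end{thm}

\begin{proof}
The only output in $\{0,1\}^t$ that an input can produce is that input itself. This rules out overwritability.

Suppose the channel is $L$-symmetrizable and $\Delta(L)\neq\emptyset$. Choose $x\in\cX_{V(L)}$ that is nonconstant on the labels of each user in $\Delta(L)$, and choose $y$ with $W_a(y\mid x)>0$ for all $a\in L$. The inputs $x_a$ are not all equal, so $y\notin\{0,1\}^t$. Each $x_a$ therefore produces $y$ under some state $(r_a,z_a)$. Given $j\in\Delta(L)$, pick $a,b\in L$ such that $x_a$ and $x_b$ differ in coordinate $j$. These two symbols cannot both equal the first entry of $y_j$, so $j\in\{r_a,r_b\}$. Thus $\Delta(L)\subseteq\{r_a:a\in L\}$ and $|\Delta(L)|\leq|L|$. Taking $|L|=2$ excludes $m$-symmetrizability for $m\geq3$.

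Now let $L^\star=\{a^1,\ldots,a^t\}$, where $a^r$ has entry $2$ in coordinate $r$ and entry $1$ elsewhere. Then $\Delta(L^\star)=[t]$. Let $P_{a^r}$ select the state $(r,z)$ with $z_r=x_{(r,1)}$ and $z_j=x_{(j,2)}$ for $j\neq r$. This choice uses only $x_{-a^r}$. For every $r$ the output is $y_j=(x_{(j,1)},x_{(j,2)})$, $j\in[t]$. Hence the channel is $L^\star$-symmetrizable, and Theorem \ref{thm:main} gives the last assertion.
\end{proof}

When $u\leq t-2$, the channel $W_t^\times$ thus meets all the necessary conditions of \cite{KSSB24}, yet partial correction at positive rates is impossible. It also shows that the size bound from Lemma \ref{lem:config} is best possible: to decide whether $\sigma(W)\leq t-u$ in this range, configurations with at most $t-u+1$ tuples suffice, and those with at most $t-u$ tuples do not.

\section{Rate Extension Scheme}
\label{sec:extension}

The rate $\rho$ in Lemma \ref{lem:core} is small. The usual way to raise it is to send the seed of a random code in a short prefix \cite{A78,J81}. That is problematic here, because the seeds of some users may be erased. We instead list decode a long block and use a short block to carry hashes. Resolving a list by a hash is a known technique \cite{L04}, and hashes are used for byzantine MACs in \cite{SBDP22}.

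Let $Z$ be a finite time-sharing variable, and fix an input distribution $p(z)\prod_jp_j(x_j\mid z)$. For a conditional distribution $q(s\mid z)$, let $I_q$ denote mutual information under $p\,q\,(\prod_jp_j)W$. Let $q_0$ be the point mass at $s_0$. Write $R(A)=\sum_{j\in A}R_j$, and call $J\subseteq[t]$ \textit{decodable under $q$} if
\begin{equation}
\label{eq:decodable}
R(A)<I_q(X_A;Y\mid X_{J\setminus A},Z)\quad\text{for all }\emptyset\neq A\subseteq J.
\end{equation}

\begin{defn}
\label{def:region}
For $\kappa\in[t]$, let $\mathscr{R}_\kappa$ be the closure of the set of tuples of positive rates for which some input distribution has the following two properties: $[t]$ is decodable under $q_0$, and under every $q$ some set of at least $\kappa$ users is decodable.
\end{defn}

\begin{thm}
\label{thm:inner}
If $\Cg$ has nonempty interior, then
\[
\mathscr{R}_t\subseteq\mathscr{R}_{u+\sigma(W)}\subseteq\Cg.
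\]
\end{thm}

When it is nonempty, $\mathscr{R}_t$ is the $t$-user form of Jahn's random-code region \cite{J81}. So if partial correction is possible at positive rates at all, it is possible without shared randomness throughout that region. We first construct the list code.

\begin{lem}
\label{lem:list}
Suppose the positive rates $R_1,\ldots,R_t$ and some input distribution have the two properties in Definition \ref{def:region}. There is a constant $\Lambda$ such that, for all large $n$, there are codebooks of sizes $\lceil2^{nR_j}\rceil$ and a decoder that returns a list of at most $\Lambda$ messages for each user, with the following property. With probability $1-o(1)$ over the messages and the channel, uniformly in $\s$, at least $\kappa$ of the lists contain the transmitted message, and all of them do if $\s=\s_0$.
\end{lem}

\begin{proof}
Let $g_J(q)$ be the minimum over $A$ of the right side of \eqref{eq:decodable} minus the left side. By continuity and compactness, there is $\eta>0$ with $g_{[t]}(q_0)\geq2\eta$ and $\max_{|J|\geq\kappa}g_J(q)\geq2\eta$ for all $q$. We may assume that $p$ has full support. Fix sequences $\z$ whose types tend to $p$, and draw all codewords independently, those of user $j$ from $\prod_ip_j(\cdot\mid z_i)$.

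For nonempty $J\subseteq[t]$, let $L_J(\y)$ be the set of message tuples of the users in $J$ whose codewords $\x_J$ satisfy
\begin{equation}
\label{eq:listtest}
D\Big(\tau_{\z,\x_J,\y}\,\Big\|\,\tau_{\z,\x_{J\setminus A},\y}\prod_{j\in A}p_j\Big)\geq R(A)+\eta
\end{equation}
for all nonempty $A\subseteq J$. The list of user $j$ consists of all messages of that user which occur in some $L_J(\y)$ with $j\in J$.

\textit{List size.} Fix an integer $k\geq2$ with $k\eta>\log|\cY|+R([t])$. The sunflower lemma \cite{ER60} states that any family of more than $m!(k-1)^m$ sets of size $m$ contains $k$ sets whose pairwise intersections are all equal. So if $|L_J(\y)|>t!(k-1)^t$, there are $k$ tuples in $L_J(\y)$ and a nonempty $A\subseteq J$ such that the tuples agree on $J\setminus A$ and are pairwise distinct in each coordinate of $A$.

Fix $\y$ and $k$ tuples of this shape. Conditionally on their common codewords, the $k$ events \eqref{eq:listtest} for this $A$ are independent, and \eqref{eq:types} bounds each of them. A union bound over $\y$, $J$, $A$ and the tuples shows that some $L_J(\y)$ is too large with probability at most
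\[
n^{O(1)}|\cY|^n2^{nR([t])}2^{-nk\eta}=o(1).
\]
We may therefore take $\Lambda=2^t\,t!(k-1)^t$.

\textit{Typicality.} For arbitrary sequences $\mathbf{b}=(\s,\x_1,\ldots,\x_{j-1})$, call a codeword $\x_j$ \textit{atypical} for $\mathbf{b}$ if
$D(\tau_{\z,\mathbf{b},\x_j}\|\tau_{\z,\mathbf{b}}\,p_j)>n^{-1/2}$.
For large $n$ this has probability at most $1/n$, by \eqref{eq:types}. By Hoeffding's inequality, the fraction of atypical codewords of user $j$ exceeds $2/n$ with probability at most $\exp(-2\cdot2^{nR_j}/n^2)$. There are only exponentially many $\mathbf{b}$. We can thus fix codebooks for which the list size bound holds and this fraction is at most $2/n$ for every $j$ and $\mathbf{b}$.

Now fix $\s$, and reveal the $t$ messages and then the output, one at a time. By the chain rule and \eqref{eq:types}, with probability at least $1-(2t+1)/n$,
\[
D\Big(\tau_{\z,\s,\x_{[t]},\y}\,\Big\|\,\tau_{\z,\s}\Big(\prod_jp_j\Big)W\Big)\leq(t+1)n^{-1/2}.
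\]
Let $q$ be the conditional type of $\s$ given $\z$. In this event the joint type is within $o(1)$ of $p\,q\,(\prod_jp_j)W$, uniformly in $\s$. The left side of \eqref{eq:listtest} is a uniformly continuous function on the distributions supported where $\prod_jp_j>0$. At $p\,q\,(\prod_jp_j)W$ its value is $I_q(X_A;Y\mid X_{J\setminus A},Z)$. Hence, for large $n$, the transmitted messages of $J$ lie in $L_J(\y)$ whenever $g_J(q)\geq2\eta$. Some $J$ with $|J|\geq\kappa$ satisfies this, and $J=[t]$ does when $\s=\s_0$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:inner}]
By Theorem \ref{thm:main}, $W$ is not overwritable and $\kappa:=u+\sigma(W)\leq t$. The first inclusion is then immediate. For the second, it suffices to achieve any rates that satisfy the hypothesis of Lemma \ref{lem:list}.

Put $\lambda=\lceil\sqrt n\rceil$, $n_2=\lceil2\lambda/\rho\rceil$ and $n_1=n-n_2$. Use the code of Lemma \ref{lem:list} on the first $n_1$ positions and the code of Lemma \ref{lem:core} on the last $n_2$. Let $\mathbb{F}$ be the field with $2^\lambda$ elements. The second code has at least $2^{2\lambda}$ messages per user, so we may regard $\mathbb{F}^2$ as a subset of its message set. For large $n$, we can assign distinct polynomials $h_w$ over $\mathbb{F}$, of degree less than $n$, to the messages $w$ of each user in the first code.

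A message of user $j$ in the new code is a pair $(w_j,r_j)$ with $r_j\in\mathbb{F}$. The user sends $w_j$ with the first code and $(r_j,h_{w_j}(r_j))$ with the second. This encoder is deterministic, and its rate tends to $R_j$. If the second decoder returns $(r,\beta)\in\mathbb{F}^2$ for user $j$, and exactly one $w$ in the list of user $j$ has $h_w(r)=\beta$, the receiver outputs $(w,r)$. Otherwise it erases user $j$.

Fix $\s$, and consider three events. The first is that the conclusion of Lemma \ref{lem:list} fails on the first block; it has probability $o(1)$. The second is that the conclusion of Lemma \ref{lem:core} fails on the second block. Since $r_j$ is uniform, any given label is used with probability at most $2^{-\lambda}$, so this event has probability at most $K2^{-\lambda}+2^{-\rho n_2}$. The third is that the list of some user $j$ contains $w\neq w_j$ with $h_w(r_j)=h_{w_j}(r_j)$. The element $r_j$ is independent of $w_j$ and the first output block jointly, so this has probability at most $t\Lambda n2^{-\lambda}$. All three bounds vanish uniformly in $\s$.

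If none of these events occurs, no wrong message is output. Moreover, a user is decoded whenever its list contains $w_j$ and it is not erased in the second block. At least $\kappa-\sigma(W)=u$ users meet both requirements, and all $t$ do when $\s=\s_0$.
\end{proof}

\section{Adder Channel Case Study}
\label{sec:case}

We now apply these results to the channel $W^+_{t,\ell}$ studied in \cite{KSSB24}. Its inputs are binary, $\cS=\{0,\ldots,\ell\}$ with $\ell\geq1$ and $s_0=0$, and $Y=X_1+\cdots+X_t+S$. Positive rates were obtained in \cite{BGKKY20,KSSB24} for $\ell=1$, $t\in\{2,3\}$ and $u\leq t-1$.

\subsection{The threshold for positive rates}

\begin{thm}
\label{thm:adder}
For all $t\geq2$ and $\ell\geq1$, $\sigma(W^+_{t,\ell})=\min\{\ell,t\}$. The region $\Cg$ of $W^+_{t,\ell}$ has nonempty interior if and only if $u\leq t-\ell$.
\end{thm}

\begin{proof}
Two facts are from Lemmas V.1 and V.2 of \cite{KSSB24}. The channel is not overwritable, since a nonzero input cannot produce the output $0$. It is symmetrizable on any nonempty $J$ with $|J|\leq\ell$, by the choice $s=\sum_{j\in J}x'_j$. Thus $\sigma\geq\min\{\ell,t\}$.

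Conversely, suppose the channel is $L$-symmetrizable. Let $\psi(x)$ be the mean of the common distribution $W_a(\cdot\mid x)$. For each $a\in L$,
\[
\psi(x)=\sum_{v\in a}x_v+\psi_a(x_{-a}),\qquad 0\leq\psi_a\leq\ell.
\]
Every label $v\in V(L)$ belongs to some $a\in L$, so changing $x_v$ from $0$ to $1$ always raises $\psi$ by exactly one. Therefore
\[
t+|\Delta(L)|\leq|V(L)|=\psi(1,\ldots,1)-\psi(0,\ldots,0)\leq t+\ell.
\]
Hence $\sigma=\min\{\ell,t\}$. Since $u\geq1$, Theorem \ref{thm:main} gives the stated threshold.
\end{proof}

\subsection{Zero-error codes}

For $\ell\geq2$, Theorem \ref{thm:adder} cannot be obtained by extending zero-error codes, because there are none.

\begin{thm}
A code for $W^+_{t,\ell}$ with all $M_j\geq2$ and $\max_\s e_\gamma(\s)=0$ exists if and only if $\ell=1$ and $u\leq t-1$.
\end{thm}

\begin{proof}
Write $\mathbf{c}(a)=\sum_jf_j(a_j)$. Let $\ell\geq2$, and consider the message tuples $a^1,\ldots,a^t$ of $L^\star$ from the proof of Theorem \ref{thm:swap}. Put $\y=\mathbf{c}(1,\ldots,1)+\mathbf{1}$, where $\mathbf{1}$ is the all-ones sequence. Each $\y-\mathbf{c}(a^r)$ has entries in $\{0,1,2\}$, so every $a^r$ can produce $\y$. Since $\bigcap_r\cA_{a^r}=\emptyset$, the decoder errs on one of them. The case $u=t$ is excluded by Theorems \ref{thm:main} and \ref{thm:adder}.

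Now let $\ell=1$ and $u\leq t-1$. Index $n=2^t$ positions by $z\in\{0,1\}^t$. In position $z$, let user $j$ send $z_j$ for message $1$ and $1-z_j$ for message $2$. If $a$ and $b$ differ in $m$ coordinates, then $\mathbf{c}(a)-\mathbf{c}(b)$ takes both values $m$ and $-m$. Let the decoder output the entries common to all members of
\[
L(\y)=\{a:\y-\mathbf{c}(a)\in\{0,1\}^n\},
\]
a set that contains the transmitted tuple. Any two members differ in at most one coordinate, so $|\Delta(L(\y))|\leq1$ by Lemma \ref{lem:config}(2). If $\y=\mathbf{c}(a)$ and $b\neq a$, then $\y-\mathbf{c}(b)$ has a negative entry, so $L(\y)=\{a\}$. The code therefore has zero error.
\end{proof}

\subsection{Equal rates}

Let $\Csym$ be the largest $R$ such that $(R,\ldots,R)\in\Cg$. Let $\Sigma_k=X_1+\cdots+X_k$ be a sum of $k$ independent uniform bits.

\begin{thm}
\label{thm:sym}
For $W^+_{t,\ell}$ with $u\leq t-\ell$,
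\begin{align}
t\,\Csym&\geq H(\Sigma_t)-\log(\ell+1),\label{eq:lower}\\
u\,\Csym&\leq\frac12\log\Big(\frac{\pi e}{2}\Big(t+\frac{(\ell+1)^2}{3}\Big)\Big)-\log(\ell+1).\label{eq:upper}
\end{align}
Consequently, if $\ell$ is fixed, $t\to\infty$, and $\ell\leq t-u=o(t/\log t)$, then
\[
t\,\Csym=\frac12\log\frac{\pi et}{2}-\log(\ell+1)+o(1).
\]
\end{thm}

\begin{proof}
Take uniform inputs and constant $Z$. For $S\sim q$, put $H_k=H(\Sigma_k+S)$, so that $I_q(X_A;Y\mid X_{A^c})=H_{|A|}-H_0$. By data processing, the increments $H_k-H_{k-1}=I(X_1;\Sigma_k+S)$ are nonincreasing in $k$. Hence $(H_k-H_0)/k\geq(H_t-H_0)/t$ for $k\in[t]$. Theorems \ref{thm:adder} and \ref{thm:inner} now give
\begin{equation}
\label{eq:minq}
t\,\Csym\geq\min_q\,[H(\Sigma_t+S)-H(S)],
\end{equation}
which implies \eqref{eq:lower}.

For \eqref{eq:upper}, let the states be independent and uniform on $\cS$. Consider a code with $\max_\s e_\gamma(\s)=\epsilon$, and let $\mu$ be the message tuple. If no error occurs, the decoder output determines all but at most $t-u$ entries of $\mu$. Conditioning on the error indicator gives
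\[
I(\mu;\mathbf{Y})\geq(1-\epsilon)\sum_j\log M_j-(t-u)\max_j\log M_j-1.
\]
On the other hand, $I(\mu;\mathbf{Y})\leq\sum_iH(Y_i)-n\log(\ell+1)$. The inputs and the state at each time are independent, so $\operatorname{Var}Y_i\leq t/4+\ell(\ell+2)/12$. Every integer-valued $Y$ satisfies $H(Y)\leq\frac12\log(2\pi e(\operatorname{Var}Y+\frac1{12}))$ \cite[Ch.~8]{CT06}. It follows that $\sum_jR_j-(t-u)\max_jR_j$ is at most the right side of \eqref{eq:upper} for every achievable tuple, and by continuity on all of $\Cg$. Setting the rates equal proves \eqref{eq:upper}.

For the last assertion, use $H(\Sigma_t)=\frac12\log(\pi et/2)+o(1)$ \cite{JS99} in \eqref{eq:lower}. The right side of \eqref{eq:upper} is $O(\log t)$, so multiplying it by $t/u=1+o(1/\log t)$ changes it by $o(1)$.
\end{proof}

\begin{example}
Let $t=2$ and $\ell=u=1$. The expression minimized in \eqref{eq:minq} is convex in $q$ and unchanged when the two states are exchanged, so the uniform $q$ is a minimizer. Thus $\Csym\geq(H(\Sigma_3)-1)/2>0.405$. By comparison, the inner code of \cite{BGKKY20,KSSB24} for this channel has two codewords of length three per user, so no concatenation built on it exceeds rate $1/3$.
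\end{example}

\section{Conclusion}
\label{sec:conclusion}

Over an AV-MAC with finite alphabets and unconstrained states that is not overwritable, exactly $t-\sigma(W)$ messages can be guaranteed when all users transmit at positive rates. Symmetrizability of pairs decides feasibility for all such channels only when at most one erasure is allowed. Whenever partial correction is feasible, the rates in $\mathscr{R}_{u+\sigma(W)}$ lie in the capacity region, and this bound is asymptotically tight for the adder channel in the regime of Theorem \ref{thm:sym}. The full region $\Cg$ remains open, even for $W^+_{2,1}$, as does the construction of efficiently decodable codes for all channels satisfying Theorem \ref{thm:main}(2).

\end{document}
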